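# Beyond the Effective Dimension: Optimal Prediction for Growing-dimensional Partially Functional Linear Models with Irregular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially functional linear model with bounded curves, a slope in the unit ball of a reproducing kernel Hilbert space, and $p\lesssim n/\log^3n$ non-degenerate sub-Gaussian scalar covariates. The curves, the scalar covariates and the finite-variance noise are independent. The kernel is continuous and has positive eigenvalues $\mu_j$. No moment equivalence is imposed on the curves.

Suppose that shifting the noise by $t$ moves its law by a squared Hellinger distance of order $|t|^\gamma$, where $0<\gamma\le2$. We determine, up to constants, the minimax excess prediction risk over all such designs, with or without a polynomial bound on the effective dimension. The effective dimension $d$ of the usual bound must be replaced by $(\sum_{j\le d}\mu_j^{2/\gamma-1})^{\gamma/2}$, and $p/n$ by $(p/n)^{2/\gamma}$. For fixed $p$, the rate is $1/n$ if and only if $\sum_j\mu_j^{2/\gamma-1}<\infty$.

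When the noise density has a jump, or a pole, zero or cusp of power type, the upper bound is attained by one estimator that knows neither the design law, the noise law nor $\gamma$. In particular, one jump anywhere in the density gives excess risk $O_P(n^{-1}+p^2n^{-2})$ with no further eigenvalue assumption. We do not claim that the estimator is computationally efficient.

## 1 Introduction

Many regression problems have both a curve and a vector of scalar measurements as predictors. The partially functional linear model (PFLM) of Shin (2009) is
$$Z=X^T\alpha_0+\int_{\mathcal T}Y(t)\beta_0(t)\,dt+\varepsilon ,\tag{1}$$
where $X\in\mathbb R^p$ and $p$ may grow with the number $n$ of independent observations. We take $\beta_0$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H(K)$.

For $p=0$, Cai and Yuan (2012) expressed the optimal prediction rate through the sandwich operator $T$ formed from the kernel and the covariance of $Y$. Scalar covariates were added by Cui et al. (2020) and, under sparsity, by Lv et al. (2021). The first two papers assume that the fourth and second moments of every linear functional of $Y$ are equivalent. Tong and Ng (2018) assumed instead that $Y$ is bounded, and measured complexity by the effective dimension $D(\lambda)$ of $T$. Zhang and Lei (2020), our starting point, carried this approach to the PFLM with growing $p$.

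The upper bound of Zhang and Lei depends on the noise through its variance. Their lower bound requires the Kullback–Leibler divergence between shifts of the noise to be at most quadratic. That requirement fails for uniform noise, exponential noise, and any density with a jump. We ask what the optimal error is for such noise when the curves are only bounded, and whether $T$ still determines it.

Irregular noise is known to allow faster estimation. Ibragimov and Has'minskii (1981) treat location models, and Jirak et al. (2014) treat Hölder regression with one-sided errors. In finite-dimensional linear regression, Yi and Neykov (2021) study uniform noise, and Compton and Schramm (2026) give Hellinger lower bounds and adaptive estimators for symmetric errors under Gaussian design. The $\rho$-estimators of Baraud et al. (2017) allow general designs, but control a Hellinger-type loss. For a prediction error $u$, that loss is of order $\mathrm E\min(|u|,1)^\gamma$. Without moment equivalence it is not comparable to $(\mathrm Eu^2)^{\gamma/2}$, because the error may be large on rare curves. Errors of every size must therefore be controlled together.

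Our contributions, under Assumptions 1 and 2 below, are the following.

- **The minimax rate.** For noise of Hellinger index $\gamma$ we prove upper and lower bounds that match up to constants, in the worst case over designs. The noise need not be symmetric, unimodal or log-concave. For $\gamma<2$ the rate depends on the kernel itself as well as on $T$.
- **A parametric phase.** For fixed $p$, the rate is $1/n$ exactly when the kernel operator lies in the Schatten class of order $2/\gamma-1$. For a jump this is the trace class, which contains every continuous kernel.
- **Adaptation.** If the density has a singular point of power type, one estimator attains the upper bound without knowing its location, type or order. Only the constant depends on the noise law.

To our knowledge these results are new even for $p=0$. Several of the tools are standard. Accepting the parameters whose residuals look like noise follows Davies (1995). Gaussian perturbation in PAC-Bayes bounds follows Langford and Shawe-Taylor (2002) and Audibert and Catoni (2011), and our tests for a known noise law are in the spirit of Birgé (1983). The new step is to give each error size its own perturbation covariance, all of them functions of one operator. Jensen's inequality then lets us sum over error sizes without a logarithmic loss.

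Section 2 defines the estimator. Sections 3 and 4 state the upper and lower bounds. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations and Definitions

Let $K$ be a continuous reproducing kernel on a compact interval $\mathcal T$, with $\mathcal H(K)$ dense in $L^2=L^2(\mathcal T)$. Its integral operator $L_K$ has orthonormal eigenfunctions $\psi_j$ and summable eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. For an injective positive operator $\Gamma$, write $\|\Delta\|_\Gamma=\|\Gamma^{-1/2}\Delta\|$. The RKHS norm is $\|\beta\|_K=\|L_K^{-1/2}\beta\|$.

Put $\Sigma_X=\mathrm EXX^T$, $\Sigma_Y=\mathrm E\,Y\otimes Y$, and
$$T=L_K^{1/2}\Sigma_YL_K^{1/2},\qquad D(\lambda)=\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big).$$
Their empirical versions are $T_n$ and $D_n(\lambda)$. The quantity that replaces the dimension is
$$S_\gamma(d)=\Big(\sum_{j\le\lceil d\rceil}\mu_j^{2/\gamma-1}\Big)^{\gamma/2}.\tag{2}$$
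Thus $S_2(d)=\lceil d\rceil$ and $S_1(d)\le(\operatorname{Tr}L_K)^{1/2}$. For integers $k\ge1$ we have $S_\gamma(2k)\le2S_\gamma(k)$.

Let $\eta_0(X,Y)=X^T\alpha_0+\langle Y,\beta_0\rangle$. The excess prediction risk of a rule $\eta$ is
$$\mathcal E(\eta)-\mathcal E(\eta_0)=\mathrm E[\eta(X,Y)-\eta_0(X,Y)]^2,$$
where the expectation is over a new observation.

In the Hilbert space $\mathbb R^p\oplus L^2$, set $x_i=(X_i/\sqrt p,\,Y_i)$ and $b=(\sqrt p\,\alpha,\beta)$. Then $Z_i=\langle x_i,b_0\rangle+\varepsilon_i$. When $p=0$, all terms involving $X$ are omitted. We take $n\ge2$ even, discarding one observation if necessary, and pair each $i\le n/2$ with $i^*=i+n/2$. Throughout, $G$ is an independent standard normal variable, and the positive constants $c,C$ may change from line to line.

### 2.2 Least Squares with Residual Tests for PFLM

At the true parameter, the two residuals of a pair are exchangeable. We test this at every dyadic scale $s\in\{1,\frac12,\frac14,\dots\}$ and run least squares over the parameters that pass.

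**Test functions.** A *dictionary* assigns to each scale $s$ a sequence of measurable functions $g_{s,l}:\mathbb R\to[-1,1]$, $l\ge1$. The *universal dictionary* consists of
$$\pm2^{-k}\tanh\quad\text{and}\quad\pm2^{-k}\mathbf 1_{[(h-1/2)s,\,(h+1/2)s)},\qquad k\ge0,\ h\in\mathbb Z,$$
listed in increasing order of $k+|h|$, with $h=0$ for $\tanh$.

If the noise law is known, let $f_y$ be the density of $\varepsilon+y+sG$. The *augmented dictionary* interleaves the universal one with the functions
$$\frac1{200}\cdot\frac{f_{js}-f_{j's}}{f_{js}+f_{j's}},\qquad j,j'\in\mathbb Z,$$
listed in increasing order of $|j|+|j'|$. For a function $g$ at scale $s$, define
$$F_g(r,r')=\mathrm E\big[g(r+sG)-g(r'+sG)-g(r+sG)^2-g(r'+sG)^2\big].$$

**Tests.** Fix $\delta\in(0,1/3)$, and let
$$W_\lambda=\tfrac1nL_K^{1/2}(T_n+\lambda I)^{-1}L_K^{1/2},\qquad V_\lambda=\tfrac pnI_p\oplus W_\lambda .$$
A test is labelled by $\iota\in\mathbb Z^7$ with $\iota_1,\iota_2,\iota_3\ge0$, $\iota_4\ge2$ and $\iota_5\ge1$. The label specifies
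$$s=2^{-\iota_1},\quad\lambda=2^{\iota_2}/n,\quad k=\iota_3,\quad\kappa=1/\iota_4,\quad g=g_{s,\iota_5},\quad(j,j')=(\iota_6,\iota_7).$$
Its threshold is $t_\iota=\log(1/\delta)+2\sum_{h=1}^7\log(3+|\iota_h|)$, so that $\sum_\iota e^{-t_\iota}\le\delta$. Its perturbation operator is
$$\Gamma=s^2\vartheta(2^kV_\lambda),\qquad\vartheta(z)=\max(z^{1-\kappa},z^{1+\kappa}).$$

Let $\xi\in\mathbb R^n$ be centered Gaussian with covariances $\langle x_i,\Gamma x_{i'}\rangle$, and write $v_i=\langle x_i,\Gamma x_i\rangle$. Call the pair $(i,i^*)$ *active* if $\max(v_i,v_{i^*})\le s^2/64$. For $\zeta\in\mathbb R^n$, let $I_i(\zeta)$ be the indicator that the pair is active and that
$$|\zeta_i-js|\le3s/4,\qquad|\zeta_{i^*}-j's|\le3s/4 .$$
For $\Delta\in\mathbb R^p\times\mathcal H(K)$, put $u=(\langle x_i,\Delta\rangle)_{i\le n}$ and $\pi_i(\Delta)=\mathrm E_\xi I_i(u+\xi)$. A parameter $b$, with residuals $r_i=Z_i-\langle x_i,b\rangle$, *passes* if
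$$\sum_{i\le n/2}\pi_i(\Delta)F_g(r_i,r_{i^*})\le\tfrac12\|\Delta\|_\Gamma^2+t_\iota\qquad\text{for all }\iota\text{ and all }\Delta.\tag{3}$$

**The estimator.** Since $\alpha_0$ is unrestricted, we first localize it by a median of block estimates. Take $\lceil100\log n\rceil$ disjoint blocks of size $n_1=\lfloor n/\lceil100\log n\rceil\rfloor$. In each block, regress $Z$ on $X$ by minimum-norm least squares. Let $\hat z_i$ be the median of the resulting predictions at $X_i$. Define
$$\mathcal C=\Big\{b:\ \|\beta\|_K\le1,\ \ \max_i|X_i^T\alpha-\hat z_i|\le1,\ \ b\text{ passes}\Big\}.$$
Let $\hat b$ be an element of $\mathcal C$ whose residual sum of squares is within $1$ of the infimum over $\mathcal C$. Put $\hat b=0$ if $\mathcal C$ is empty. The corresponding prediction rule is $\hat\eta_n$. Our bounds hold simultaneously for all such choices of $\hat b$.

## 3 The Analysis and Main Results

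### 3.1 The Analysis

Fix $M\ge3$.

**Assumption 1.** $X$, $Y$ and $\varepsilon$ are independent and centered, and $\mathrm E\varepsilon^2\le M$.

**Assumption 2.** $\|Y\|\le1$ almost surely, $\|\beta_0\|_K\le1$ and $\operatorname{Tr}L_K\le M$. Every coordinate of $X$ satisfies $\mathrm E\exp((X^{(j)})^2/M)\le2$, and $\Sigma_X\succeq M^{-1}I_p$.

The conditions on the covariates are those of Zhang and Lei (2020). In addition, we require the noise to be independent of the covariates and a bound on $\|\beta_0\|_K$ to be known. Norm bounds other than $1$ reduce to this case by rescaling $Y$ and $K$.

We describe the noise in one of two ways. Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and let $H(t)$ be the Hellinger distance between the laws of $\varepsilon$ and $\varepsilon+t$.

**Assumption 3 (Hellinger index $\gamma\in(0,2]$).** $M^{-1}|t|^\gamma\le H^2(t)\le M|t|^\gamma$ for $|t|\le1$.

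Since $H^2\le2$, the upper inequality then holds for all $t$. Densities with finite Fisher information have index $2$. Uniform and centered exponential noise have index $1$. Centered Gamma noise with shape $\gamma<2$ has index $\gamma$.

**Assumption 4 (a singular point of order $\gamma\in(0,2)$).** Near some point $e_0$, the noise has a density $q$ satisfying
$$q(e_0+y)=q_0+\varrho(y)+o(|y|^\omega)\quad(y\to0),\qquad\varrho(y)=\big(c_+\mathbf 1_{y>0}+c_-\mathbf 1_{y<0}\big)|y|^\omega .$$
Here $\varrho$ is not constant on $\mathbb R\setminus\{0\}$, and one of the following holds:

- (I) $q_0=0$ and $\omega=\gamma-1$. This is a pole, a jump or a zero.
- (II) $q_0>0$ and $\omega=(\gamma-1)/2>0$. This is a cusp.

Assumption 4 places no restriction on the law away from $e_0$. Any jump, including an interior one between two positive values, satisfies (I) with $\gamma=1$.

The power of a test function $g$ at scale $s$ is measured by
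$$\Lambda_g(y,y')=\mathrm E\big[g(\varepsilon+y+sG)-g(\varepsilon+y'+sG)-33\,g(\varepsilon+y+sG)^2-33\,g(\varepsilon+y'+sG)^2\big].$$
We say that a dictionary *has order $\gamma$* if there is an integer $A\ge5$ with the following property. For every $J$ there is $L$ such that, for every scale $s$ and all integers with $|j|,|j'|\le J$ and $|j-j'|\ge A$, some $g=g_{s,l}$ with $\log l\le L\log(2/s)$ satisfies
$$\Lambda_g(y,y')\ge s^\gamma/L\qquad\text{if }|y-js|\le s\text{ and }|y'-j's|\le s,\tag{4}$$
$$\Lambda_g(y,y')\ge-Ls^{\gamma-2}(s^2+y^2+y'^2)\qquad\text{for all }y,y'.\tag{5}$$

**Lemma 1.** *Let $\gamma<2$ and $\mathrm E\varepsilon^2\le M$. Under Assumption 3, the augmented dictionary has order $\gamma$, with $A$ and $L$ determined by $M,\gamma,J$. Under Assumption 4, the universal dictionary has order $\gamma$.*

The next lemma is the core of the paper, and holds for every fixed design. Put $m=\lfloor4/\gamma\rfloor+1$ and
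$$U_\lambda=\Big(\frac pn\Big)^{2/\gamma}\sum_{i=1}^n\Big(1+\frac{\|X_i\|^2}p\Big)^m+\sum_{i=1}^n\langle Y_i,W_\lambda^{2/\gamma}Y_i\rangle .$$

**Lemma 2.** *Fix covariates with $\|Y_i\|\le1$. Let the errors be i.i.d., and let the dictionary have order $\gamma<2$. With probability at least $1-2\delta$, the true parameter $b_0$ passes and the following holds.*

*Let $b$ pass, put $\Delta=b_0-b$ and $u_i=\langle x_i,\Delta\rangle$, and suppose $\max_i|u_i|\le B$. Then, for all $R\ge1$ and $\lambda\in\{1/n,2/n,4/n,\dots\}$,*
$$\sum_{i\le n/2}(u_i-u_{i^*})^2\le\frac1{100}\sum_{i\le n}u_i^2+C\Big[\frac{\|\Delta\|_{V_\lambda}^2}R+R^{2/\gamma}U_\lambda+\log\frac{R(2+n\lambda)}\delta\Big].\tag{6}$$
*The constant $C$ depends only on $\gamma$, $B$ and the constants of the dictionary.*

The third lemma connects the sample with the population.

**Lemma 3.** *Under Assumptions 1 and 2, there are $c,C$ and $C_0\ge M$, depending only on $M,\gamma,\delta$, with the following property. Let $(p+1)\log^3n\le cn$ and fix $\lambda\ge C_0/n$. For $a\in\mathbb R^p$ and $f\in L^2$, write $u=X^Ta+\langle Y,L_K^{1/2}f\rangle$, let $u_i$ be its sample values, and put $N^2=\mathrm Eu^2+\lambda\|f\|^2$. With probability at least $1-\delta$, for all $a$ and $f$:*

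- *(a) both $\frac1n\sum_{i\le n}u_i^2$ and $\frac1n\sum_{i\le n/2}(u_i-u_{i^*})^2$ lie within $N^2/4$ of $\mathrm Eu^2$;*
- *(b) $|\frac1n\sum_i\varepsilon_iu_i|\le CN\sqrt{(p+D(\lambda))/n}$;*
- *(c) $D_n(\lambda)\le CD(\lambda)$ and $\sum_i(1+\|X_i\|^2/p)^m\le Cn$;*
- *(d) $\max_i|X_i^T\alpha_0-\hat z_i|\le1$.*

### 3.2 Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(p+1)\log^3n\le cn$ with $c$ from Lemma 3. Suppose one of the following holds:*

- *(i) $\gamma=2$, and any dictionary is used;*
- *(ii) $\gamma<2$, Assumption 3 holds, and the augmented dictionary is used;*
- *(iii) $\gamma<2$, Assumption 4 holds, and the universal dictionary is used.*

*Then, with probability at least $1-3\delta$,*
$$\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)\le C\Big[\Big(\frac pn\Big)^{2/\gamma}+\inf_{\lambda>0}\Big\{\lambda+\frac{1+S_\gamma(D(\lambda))}n\Big\}\Big].\tag{7}$$
*The constant $C$ depends only on $M,\gamma,\delta$ and, in case (iii), on the noise law.*

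Case (i) gives the familiar bound $\lambda+(p+D(\lambda))/n$, so the tests do not harm the least squares guarantee. With the universal dictionary, the estimator uses only the data, the kernel, the radius of the ball and $\delta$. Taking $\gamma=1$ and $\lambda=1/n$ gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $(p+1)\log^3n\le cn$. Suppose that near some point the noise has a density with finite, unequal one-sided limits there. With the universal dictionary and probability at least $1-3\delta$,*
$$\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)\le C\Big(\frac1n+\frac{p^2}{n^2}\Big),$$
*where $C$ depends only on $M$, $\delta$ and the noise law.*

**Remark 1.** The proof shows that $b_0\in\mathcal C$ with probability at least $1-2\delta$, for every noise law allowed by Assumption 1. In cases (ii) and (iii), it proves (7) for every element of $\mathcal C$. Thus $\mathcal C$ is also a finite-sample confidence set, and in case (iii) its diameter adapts to the singularity.

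## 4 Minimax Lower Bound

The lower bound needs only the upper inequality in Assumption 3. It allows the prediction rule to be nonlinear and to know both the design law and the noise law.

**Theorem 2.** *Suppose $H^2(t)\le M|t|^\gamma$ for all $t$. Let $k\ge1$ and*
$$0<\lambda\le\min\{S_\gamma(k)/n,\ \mu_k/k\}.$$
*There is a law of $(X,Y)$ that satisfies the conditions on the covariates in Assumptions 1 and 2, for which $T$ is $\lambda$ times a projection of rank $k$, and*
$$\inf_{\tilde\eta}\ \sup_{\alpha_0\in\mathbb R^p,\ \|\beta_0\|_K\le1}\mathrm P\Big(\mathcal E(\tilde\eta)-\mathcal E(\eta_0)\ge\frac{\lambda+(p/n)^{2/\gamma}}{32\,(4M)^{2/\gamma}}\Big)\ge\frac17 .$$

For $0<\theta\le1$ and $0<c_0\le\infty$, let $\mathcal P$ be the class of designs that satisfy Assumptions 1 and 2 and $D(\lambda)\le c_0\lambda^{-\theta}$ for all $\lambda>0$. The choice $c_0=\infty$ removes the last restriction. Put $\tau_k^*=\min\{(c_0/k)^{1/\theta},\,\mu_k/k\}$.

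**Corollary 2.** *Fix the kernel, $\theta$, $c_0$, and a noise law satisfying Assumptions 1 and 3. For all large $n$ and $(p+1)\log^3n\le cn$, the minimax rate over $\mathcal P$, $\alpha_0\in\mathbb R^p$ and $\|\beta_0\|_K\le1$ is*
$$r_n=\Big(\frac pn\Big)^{2/\gamma}+\inf_{k\ge1}\Big\{\tau_k^*+\frac{S_\gamma(k)}n\Big\}.\tag{8}$$
*That is, $\hat\eta_n$ with the augmented dictionary has excess risk at most $Cr_n$ with probability at least $1-3\delta$ throughout the class. Every rule has excess risk at least $c'r_n$ with probability at least $1/7$ somewhere in the class.*

*For fixed $p$, $r_n=O(1/n)$ if and only if $\sum_j\mu_j^{2/\gamma-1}<\infty$.*

For example, let $\mu_j\asymp j^{-a}$ with $a>1$, let $c_0<\infty$, and put $\nu=(a+1)\gamma/2-a$. By the form of $\tau_k^*$, we may take $\theta\le1/(a+1)$. Then (8) becomes
$$r_n\asymp\Big(\frac pn\Big)^{2/\gamma}+\begin{cases}n^{-1/(1+\nu\theta)},&\gamma>2a/(a+1),\\ (\log n)^{\gamma/2}/n,&\gamma=2a/(a+1),\\ 1/n,&\gamma<2a/(a+1).\end{cases}$$
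At $\gamma=2$ we have $\nu=1$, which recovers the rate $n^{-1/(1+\theta)}$ of Tong and Ng (2018) and Zhang and Lei (2020). For $1<\gamma<2$, two kernels with the same bound on $D(\lambda)$ can have different rates.

**Remark 2.** The expected excess risk of an estimator that is linear in the responses depends on the noise only through its variance. Apply Theorem 2 to Gaussian noise of the same variance, with $\mu_j\asymp j^{-a}$. It follows that every such estimator has worst-case expected excess risk at least of order $n^{-(a+1)/(a+2)}$ over bounded curves. This includes penalized least squares with a deterministic penalty, which therefore cannot match Corollary 1 in expectation for fixed $p$.

## 5 Proof of Theorems and the Key Lemma

### 5.1 Proof of Theorem 1

Fix $\lambda_0$ that attains the infimum in (7) within a factor of two. Let $\lambda$ be the smallest element of $\{1/n,2/n,4/n,\dots\}$ with
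$$\lambda\ge\lambda_0+\frac{C_0+S_\gamma(D(\lambda_0))}n .$$
Then $\lambda$ is at most twice the right side, and $S_\gamma(D(\lambda))\le n\lambda$. It suffices to bound the excess risk by $C(\lambda+(p/n)^{2/\gamma})$.

Work on the event of Lemma 3 and on the event that $b_0$ passes. Step 1 of Section 5.3 shows that the latter has probability at least $1-\delta$ for every dictionary. On these events $b_0\in\mathcal C$. For $b\in\mathcal C$, write $\Delta=b_0-b=(\sqrt p\,a,L_K^{1/2}f)$, so that $\|f\|\le2$. By independence, the excess risk of $b$ is
$$E:=\mathrm Eu^2=a^T\Sigma_Xa+\langle f,Tf\rangle,$$
and $N^2\le E+4\lambda$.

*Case (i).* The definition of $\hat b$ gives $\sum u_i^2\le2|\sum\varepsilon_iu_i|+1$. By Lemma 3(a) and (b),
$$\tfrac34E-\lambda\le C\sqrt{(E+4\lambda)(p+D(\lambda))/n}+1/n .$$
Since $D(\lambda)\le n\lambda$, this yields $E\le C(\lambda+p/n)$.

*Cases (ii) and (iii).* By Lemma 1, Lemma 2 applies conditionally on the covariates, and we also work on its event. Both $b$ and $b_0$ lie in $\mathcal C$, so $|u_i|\le B:=2+2\sqrt M$. Lemma 3(a), applied with zero Euclidean part, gives
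$$\tfrac1n\|\Delta\|_{V_\lambda}^2=\|a\|^2+\langle f,(T_n+\lambda I)f\rangle\le C(E+\lambda).\tag{9}$$

To bound $U_\lambda$, let $\Pi=W_\lambda^{1/2}(\sum_iY_i\otimes Y_i)W_\lambda^{1/2}$. Its nonzero eigenvalues are those of $T_n(T_n+\lambda I)^{-1}$. Hence $0\preceq\Pi\preceq I$ and $\operatorname{Tr}\Pi=D_n(\lambda)$.

Since $W_\lambda\preceq L_K/(n\lambda)$, the ordered eigenvalues of $W_\lambda$ satisfy $w_j\le\mu_j/(n\lambda)$. Put $k=\lceil D(\lambda)\rceil$. We may assume $k\ge1$, since otherwise $Y=0$. In the eigenbasis of $W_\lambda$,
$$\begin{aligned}\sum_i\langle Y_i,W_\lambda^{2/\gamma}Y_i\rangle=\sum_jw_j^{2/\gamma-1}\Pi_{jj}&\le\Big(1+\frac{D_n(\lambda)}k\Big)\sum_{j\le k}w_j^{2/\gamma-1}\\&\le C(n\lambda)^{1-2/\gamma}S_\gamma(k)^{2/\gamma}\le Cn\lambda .\end{aligned}$$
With Lemma 3(c), this gives $U_\lambda\le Cn(\lambda+(p/n)^{2/\gamma})$. Insert this bound, (9) and Lemma 3(a) into (6):
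$$\tfrac34E-\lambda\le\tfrac1{100}\big(\tfrac54E+\lambda\big)+\frac CR(E+\lambda)+C_R\big(\lambda+(p/n)^{2/\gamma}\big).$$
Here $C$ does not depend on $R$. Taking $R=\max(1,4C)$ completes the proof. $\square$

### 5.2 Proof of Theorem 2 and Corollary 2

Let $Y$ equal each of $\pm\psi_j$ with probability $\lambda/(2\mu_j)$ for $j\le k$, and let $Y=0$ otherwise. These probabilities sum to at most $k\lambda/\mu_k\le1$, and $T=\lambda\sum_{j\le k}\psi_j\otimes\psi_j$.

Let $h_1,\dots,h_p$ be the orthonormal discrete cosine basis of $\mathbb R^p$. Its entries are at most $\sqrt{2/p}$ in absolute value. Independently of $Y$, let $X$ be uniform on $\{\pm\sqrt p\,h_l\}$. Then $\Sigma_X=I_p$, and the coordinates of $X$ are bounded by $\sqrt2$.

We use Assouad's method. Put $\rho=(4M)^{-1/\gamma}$ and
$$t_j=\rho\,(\mu_j/S_\gamma(k))^{1/\gamma},\qquad t=\rho\,(p/n)^{1/\gamma}.$$
For $\sigma\in\{0,1\}^{k+p}$, set
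$$\beta_\sigma=\sum_{j\le k}\sigma_jt_j\psi_j,\qquad\alpha_\sigma=\frac t{\sqrt p}\sum_{l\le p}\sigma_{k+l}h_l .$$
By (2), $\|\beta_\sigma\|_K^2\le\sum_jt_j^2/\mu_j=\rho^2\le1$.

Changing one coordinate of $\sigma$ moves the law of the sample by a squared Hellinger distance of at most
$$n\frac\lambda{\mu_j}Mt_j^\gamma\le\frac14\qquad\text{or}\qquad\frac npMt^\gamma=\frac14 .$$
The total variation distance is therefore at most $1/2$. Under the uniform prior, every estimator of $\sigma$ errs in each coordinate with probability at least $1/4$.

The squared prediction distance between two vertices is a weighted Hamming distance $\ell$, with weights $\lambda t_j^2/\mu_j$ and $t^2/p$. The weights sum to $w=\rho^2(\lambda+(p/n)^{2/\gamma})$. Given $\tilde\eta$, let $\tilde\sigma$ index a nearest vertex. By the triangle inequality, $\ell(\tilde\sigma,\sigma)$ is at most four times the excess risk. Since $\mathrm E\ell\ge w/4$ and $\ell\le w$, we have $\mathrm P(\ell\ge w/8)\ge1/7$. This proves Theorem 2.

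For the corollary, Ky Fan's principle shows that the eigenvalues of $T$ beyond the $k$th sum to at most
$$\sum_{j>k}\langle\psi_j,T\psi_j\rangle\le\mu_k\operatorname{Tr}\Sigma_Y\le\mu_k .$$
Hence $D(\lambda)\le k+\mu_k/\lambda$. It follows that $D(\tau_k^*)\le2k$ on $\mathcal P$, whichever term defines $\tau_k^*$. Theorem 1 now gives the upper bound, since $S_\gamma(k)\ge S_\gamma(1)>0$.

For the lower bound, let $k$ be the largest integer with $S_\gamma(k)/n\le\tau_k^*$, which exists for large $n$. Take $\lambda=S_\gamma(k)/n$ in Theorem 2. That design lies in $\mathcal P$, because for every $\lambda'>0$,
$$D(\lambda')=\frac{k\lambda}{\lambda+\lambda'}\le k(\lambda/\lambda')^\theta\le c_0\lambda'^{-\theta}.$$
The term of index $k+1$ in (8) is at most $2S_\gamma(k+1)/n\le4\lambda$, so the bounds match. Finally, $k\to\infty$ with $n$, because every $\tau_k^*$ is positive. Thus, for fixed $p$, $nr_n$ is bounded exactly when $S_\gamma$ is bounded. $\square$

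### 5.3 Proof of Lemma 2

We use the PAC-Bayes inequality in the following form (Catoni, 2007). Let $\Phi(\zeta,\varepsilon)$ be bounded and measurable, with $\mathrm E_\varepsilon e^{\Phi(\zeta,\varepsilon)}\le1$ for every $\zeta$. Fix a law $\nu_0$. Then, with probability at least $1-e^{-t}$,
$$\int\Phi\,d\nu\le\mathrm{KL}(\nu\,\|\,\nu_0)+t\qquad\text{for all laws }\nu.\tag{10}$$
The Kullback–Leibler divergence between the laws of $u+\xi$ and $\xi$ is at most $\frac12\|\Delta\|_\Gamma^2$.

**Step 1: the truth passes.** Let $\bar g(r)=\mathrm Eg(r+sG)$, and write $\bar g_i=\bar g(\varepsilon_i)$. Jensen's inequality, exchangeability and $\cosh z\le e^{z^2/2}$ give
$$\mathrm Ee^{F_g(\varepsilon_i,\varepsilon_{i^*})}\le\mathrm E\big[\cosh(\bar g_i-\bar g_{i^*})\,e^{-\bar g_i^2-\bar g_{i^*}^2}\big]\le1 .$$
This is the usual bound for symmetric variables (de la Peña, 1999). Apply (10) to $\Phi=\sum_iI_i(\zeta)F_g(\varepsilon_i,\varepsilon_{i^*})$, with $\nu_0$ and $\nu$ the laws of $\xi$ and $u+\xi$. A union bound over $\iota$ shows that $b_0$ passes with probability at least $1-\delta$.

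**Step 2: what passing implies.** Define
$$F^0(r,r')=g(r)-g(r')-g(r)^2-g(r')^2,$$
and let $\Lambda^0$ be $\Lambda_g$ with the term $sG$ omitted. We have $|F^0|\le4$ and $(F^0)^2\le8(g(r)^2+g(r')^2)$. Since $e^z\le1+z+4z^2$ for $|z|\le4$,
$$\mathrm E\exp\big(-F^0(\varepsilon_i+y,\varepsilon_{i^*}+y')\big)\le1-\Lambda^0(y,y')\le e^{-\Lambda^0(y,y')}.$$
Therefore (10) applies to
$$\Phi=\sum_{i\le n/2}I_i(\zeta)\big[\Lambda^0(\zeta_i',\zeta_{i^*}')-F^0(\varepsilon_i+\zeta_i',\varepsilon_{i^*}+\zeta_{i^*}')\big].$$

Form $\xi'$ by taking an independent copy of $\xi$ and adding independent $N(0,(s^2-v_i)_+)$ variables to its coordinates. Let $\nu_0$ and $\nu$ be the laws of $(\xi,\xi')$ and $(u+\xi,u+\xi')$. Their divergence is at most $\|\Delta\|_\Gamma^2$.

In an active pair, both coordinates of $\xi'$ have law $N(0,s^2)$. Moreover, $F^0$ and $\Lambda^0$ are sums of functions of one coordinate each. Consequently,
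$$\int\Phi\,d\nu=\sum_i\pi_i(\Delta)\big[\Lambda_g(u_i,u_{i^*})-F_g(\varepsilon_i+u_i,\varepsilon_{i^*}+u_{i^*})\big].$$
For $\Delta=b_0-b$, the numbers $\varepsilon_i+u_i$ are the residuals of $b$. Combine (10) with (3) and take a union bound. With probability at least $1-\delta$, every passing $b$ and every $\iota$ satisfy
$$\sum_{i\le n/2}\pi_i(\Delta)\Lambda_g(u_i,u_{i^*})\le\tfrac32\|\Delta\|_\Gamma^2+2t_\iota .\tag{11}$$

**Step 3: counting errors of one size.** Increase $A$ if necessary so that $A\ge2B$, and put $J=21(A+1)$. Fix $\iota_4\ge2$ so that $(1+\kappa)\gamma<2$. At scale $s$, use
$$k_s=\lceil\log_2(Rs^{-\gamma})\rceil,\qquad\Gamma_s=s^2\vartheta(2^{k_s}V_\lambda).\tag{12}$$
Define
$$\phi(z)=\frac{z^m}{(1+z)^{m-1}},\qquad\phi_{i,s}=\phi\big(\langle x_i,\Gamma_sx_i\rangle/s^2\big).$$
For $|j|,|j'|\le J$ with $|j-j'|\ge A$, choose $g$ satisfying (4) and (5). Let $n(s,j,j')$ count the pairs with $|u_i-js|\le s/2$ and $|u_{i^*}-j's|\le s/2$. We distinguish three kinds of pairs.

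*Inactive pairs.* There are at most $C\sum_i\phi_{i,s}$ of these.

*Active pairs with $|u_i-js|\le s$ and $|u_{i^*}-j's|\le s$.* By (4), these contribute nonnegative terms to (11). If such a pair is counted in $n(s,j,j')$, then Chebyshev's inequality gives $\pi_i(\Delta)\ge1/2$. Its contribution is then at least $s^\gamma/(2L)$.

*Other active pairs.* Put $\bar\xi=\max(|\xi_i|,|\xi_{i^*}|)$. If $I_i(u+\xi)=1$, then $\bar\xi>s/4$ and $s^2+u_i^2+u_{i^*}^2\le C\bar\xi^2$. By (5), the contribution to (11) is at least
$$-Cs^{\gamma-2}\,\mathrm E\big[\bar\xi^2\mathbf 1_{\bar\xi>s/4}\big]\ge-Cs^{\gamma-2m}\,\mathrm E\bar\xi^{2m}\ge-Cs^\gamma(\phi_{i,s}+\phi_{i^*,s}).$$
The last step uses $z^m\le2^{m-1}\phi(z)$ for $z\le1$.

Together with (11), these three observations give
$$s^2n(s,j,j')\le C\Big[s^{2-\gamma}\|\Delta\|_{\Gamma_s}^2+s^2\sum_i\phi_{i,s}+s^{2-\gamma}t_\iota\Big].\tag{13}$$
For the labels we have used, $t_\iota\le C\log(R(2+n\lambda)/(s\delta))$.

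**Step 4: summing over sizes.** Pairs with $|u_i-u_{i^*}|\le\frac1{10}\max(|u_i|,|u_{i^*}|)$ contribute at most $\frac1{100}\sum u_i^2$ to the left side of (6).

For any other pair, choose the dyadic $s$ with
$$(A+1)s\le|u_i-u_{i^*}|<2(A+1)s .$$
Then $s\le1$, because $A\ge2B$. The integers $j,j'$ nearest to $u_i/s$ and $u_{i^*}/s$ satisfy $|j-j'|\ge A$ and $|j|,|j'|\le J$. Hence these pairs contribute at most $C\sum_{s,j,j'}s^2n(s,j,j')$.

Now sum (13). Lemma 4 below bounds the first two sums. The third is at most $C\log(R(2+n\lambda)/\delta)$, because $\gamma<2$. This proves (6). $\square$

## 6 The Auxiliary Lemmas and Results

### 6.1 Summation over Scales

**Lemma 4.** *With the choices in Step 3 and $\|Y_i\|\le1$,*
$$\sum_ss^{2-\gamma}\|\Delta\|_{\Gamma_s}^2\le\frac CR\|\Delta\|_{V_\lambda}^2,\qquad\sum_ss^2\sum_i\phi_{i,s}\le CR^{2/\gamma}U_\lambda,$$
*where $C$ depends only on $\gamma$ and $\kappa$.*

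*Proof.* Let $w$ be an eigenvalue of $V_\lambda$, and put $z_s=2^{k_s}w$. Then $Rws^{-\gamma}\le z_s\le2Rws^{-\gamma}$. So for each fixed $c>0$, the sum $\sum_s\min(z_s,1/z_s)^c$ is bounded independently of $R$ and $w$. It follows that
$$\sum_s\frac{s^{2-\gamma}}{s^2\vartheta(z_s)}=\sum_s\frac{s^{-\gamma}}{z_s}\min(z_s,1/z_s)^\kappa\le\frac C{Rw}.$$
Expanding $\Delta$ in the eigenbasis of $V_\lambda$ proves the first inequality.

Next, $\phi(z)\le\min(z,z^m)$ and $1+\kappa<2/\gamma<m(1-\kappa)$. Hence $z^{-2/\gamma}\phi(\vartheta(z))\le\min(z,1/z)^c$ for some $c>0$. This gives
$$\sum_ss^2\phi(\vartheta(z_s))\le(2Rw)^{2/\gamma}\sum_sz_s^{-2/\gamma}\phi(\vartheta(z_s))\le C(Rw)^{2/\gamma}.\tag{14}$$

The function $\phi$ is increasing and convex, with $\phi(0)=0$. Jensen's inequality for the spectral measure therefore gives
$$\phi(\langle Y_i,\Omega Y_i\rangle)\le\langle Y_i,\phi(\Omega)Y_i\rangle$$
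for every bounded positive operator $\Omega$. This is where $\|Y_i\|\le1$ is used. Also $\phi(tz)\le\max(1,t)^m\phi(z)$ for $t\ge0$. Separating the two blocks of $V_\lambda$, we obtain
$$\phi_{i,s}\le2^m\Big[\Big(1+\frac{\|X_i\|^2}p\Big)^m\phi\big(\vartheta(2^{k_s}p/n)\big)+\big\langle Y_i,\phi\big(\vartheta(2^{k_s}W_\lambda)\big)Y_i\big\rangle\Big].$$
Multiply by $s^2$, sum, and apply (14) to each eigenvalue. $\square$

### 6.2 Proof of Lemma 1

Constants in this proof may depend on $J$.

**Scales $s\ge s_0$, for a fixed $s_0>0$.** Since $\mathrm E\varepsilon^2\le M$, the function $y\mapsto\mathrm E\tanh(\varepsilon+y+sG)$ has derivative at least $c$ on $|y|\le J+1$. In (4), $y-y'$ has a fixed sign and $|y-y'|\ge3s_0$. So $g=\pm2^{-k}\tanh$ satisfies (4) for the appropriate sign and a large constant $k$. Condition (5) holds because $\Lambda_g$ is bounded. It remains to treat small $s$.

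**Small scales under Assumption 3.** Take $A\ge(12M)^{2/\gamma}$ and $s\le1/(2J)$. Set
$$g_0=\frac{f_{js}-f_{j's}}{f_{js}+f_{j's}},\qquad d^2=\int g_0(f_{js}-f_{j's})=\int g_0^2(f_{js}+f_{j's}).$$
Then $H^2(f_{js},f_{j's})\le d^2\le2H^2(f_{js},f_{j's})$.

By convexity, adding $sG$ changes the law of $\varepsilon+y$ by a squared Hellinger distance of at most $\mathrm EH^2(sG)\le Ms^\gamma$. The triangle inequality and data processing now give
$$10\sqrt M\,s^{\gamma/2}\le d\le Cs^{\gamma/2}.$$
For any $y$, put $h=H(f_y,f_{js})\le\sqrt M|y-js|^{\gamma/2}$. The Cauchy–Schwarz inequality and $|g_0|\le1$ give
$$\Big|\int g_0(f_y-f_{js})\Big|\le2dh+h^2,\qquad\int g_0^2f_y\le(d+h)^2.$$
The same bounds hold for $y'$ and $j'$.

In the range of (4), $h\le d/10$. Hence $g=g_0/200$ satisfies
$$\Lambda_g(y,y')\ge\Big(\frac{0.58}{200}-\frac{33\cdot2.42}{200^2}\Big)d^2\ge cs^\gamma .$$
For arbitrary $y,y'$, the same bounds give $\Lambda_g\ge-C(s^\gamma+|y|^\gamma+|y'|^\gamma)$, which implies (5). The position of $g$ in the dictionary is bounded in terms of $J$.

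**Small scales under Assumption 4.** Take $A=5$. Let $\chi(z)=\mathrm P(|z+G|\le1/2)$, a symmetric probability density with Gaussian tails, and let $\Psi=\chi*\varrho$.

The function $\Psi$ is strictly monotone on a half-line. If $\omega=0$, then $\Psi'=(c_+-c_-)\chi$. If $\omega\ne0$ and, say, $c_+\ne0$, then $\Psi'(z)\sim c_+\omega z^{\omega-1}$ as $z\to\infty$. To see this, split the convolution at $z/2$ and integrate by parts on the upper piece.

Choose $z^*$ so that $[z^*-J-2,z^*+J+2]$ lies in that half-line. Choose an integer $h$ with $|h-e_0/s-z^*|\le1$, and put
$$P(y)=\mathrm P\big(|\varepsilon+y+sG-hs|\le s/2\big),\qquad z(y)=(hs-y-e_0)/s .$$
Fix $y_0$ such that $|q(e_0+y)-q_0|\le C|y|^\omega$ for $|y|\le y_0$. If $|z(y)|\le y_0/(2s)$, a change of variables gives
$$P(y)=s\int_{|w|\le y_0/s}\chi(w-z(y))\,q(e_0+sw)\,dw+O(e^{-c/s^2}).$$
By dominated convergence, as $s\to0$ and uniformly for bounded $z(y)$,
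$$P(y)=sq_0+s^{1+\omega}\big(\Psi(z(y))+o(1)\big).\tag{15}$$
The same formula gives
$$|P(y)-sq_0|\le Cs^{1+\omega}(1+z(y)^2)\le Cs^{\omega-1}(s^2+y^2).\tag{16}$$
This bound also holds when $|z(y)|>y_0/(2s)$, because then $s^{1+\omega}z(y)^2\ge c$.

In the range of (4), $z(y)$ lies within $2$ of $z^*-j$, and $z(y')$ lies within $2$ of $z^*-j'$. These two intervals are at distance at least $1$. By (15), for small $s$ the difference $P(y)-P(y')$ has a fixed sign and magnitude at least $cs^{1+\omega}$.

Let $g=\pm2^{-k}\mathbf 1_{[(h-1/2)s,\,(h+1/2)s)}$, with that sign. Then
$$\Lambda_g(y,y')=\pm2^{-k}\big(P(y)-P(y')\big)-33\cdot4^{-k}\big(P(y)+P(y')\big).$$
In case (I), take $2^{-k}$ to be a small constant. In case (II), take it within a factor of two of a small constant times $s^\omega$. Then (15) gives (4), and (16) gives (5). Finally, $k+|h|\le C/s$, so the position $l$ of $g$ satisfies $\log l\le C\log(2/s)$. $\square$

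### 6.3 Proof of Lemma 3

Taking $c$ small forces $n$ to be large. Put
$$\tilde X=\Sigma_X^{-1/2}X,\qquad\tilde Y=(T+\lambda I)^{-1/2}L_K^{1/2}Y .$$
By convexity, $\mathrm E\exp(\|X\|^2/(Mp))\le2$. Also $\|\tilde X\|^2\le M\|X\|^2$.

**Part (a).** For the first assertion, it suffices to show that the empirical second-moment operator of $(\tilde X,\tilde Y)$ is within $1/4$ of its mean in operator norm. We treat its three blocks separately.

For the functional block, let $\Omega=L_K^{1/2}(T+\lambda I)^{-1}L_K^{1/2}$. Then $\Omega\Sigma_Y\Omega\preceq\Omega$. Since $\|Y\|\le1$,
$$\mathrm E\|\tilde Y\|^4=\mathrm E\langle Y,\Omega Y\rangle^2\le\mathrm E\|\Omega Y\|^2\le\operatorname{Tr}\Omega\le M/\lambda .$$
The expected squared Hilbert–Schmidt error of this block is thus at most $M/(n\lambda)\le M/C_0$. We also obtain $D(\lambda)=\mathrm E\|\tilde Y\|^2\le\sqrt n$, and $\|\tilde Y\|^2\le\operatorname{Tr}\Omega\le n$.

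For the other blocks we use the following inequality of Tropp (2016). If $\Xi_i$ are independent centered $d_1\times d_2$ matrices and $\ell=\log(d_1+d_2)$, then
$$\Big(\mathrm E\big\|\textstyle\sum_i\Xi_i\big\|^2\Big)^{1/2}\le C\sqrt{v\ell}+C\ell\,\big(\mathrm E\max_i\|\Xi_i\|^2\big)^{1/2},$$
where $v=\max(\|\sum\mathrm E\Xi_i\Xi_i^T\|,\|\sum\mathrm E\Xi_i^T\Xi_i\|)$.

For the Euclidean block, splitting at $\|\tilde X\|^2=Cp\log n$ gives $\|\mathrm E\|\tilde X\|^2\tilde X\tilde X^T\|\le Cp\log n$. Also $(\mathrm E\max_i\|\tilde X_i\|^4)^{1/2}\le Cp\log n$. With $n'\le n$ observations, the expected error is therefore at most
$$C\Big(\sqrt{p\log^2n/n'}+p\log^2n/n'\Big).\tag{17}$$

For the cross block, condition on the curves, which span a space of dimension at most $n$. Outside an event of small probability,
$$\Big\|\frac1n\sum_i\tilde Y_i\otimes\tilde Y_i\Big\|\le2,\qquad\frac1n\sum_i\|\tilde Y_i\|^2\le C\sqrt n .$$
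Apply Tropp's inequality to $\Xi_i=\tilde X_i\otimes\tilde Y_i/n$. The conditional expected error is at most
$$C\sqrt{(p+\sqrt n)\log n/n}+C\sqrt{p\log^3n/n}.$$

For large $C_0$ and small $c$, Markov's inequality proves the first assertion of (a). For the second, apply the same argument to the $n/2$ observations $((X_i-X_{i^*})/2,(Y_i-Y_{i^*})/2)$, with $\lambda/2$ and $2M$ in place of $\lambda$ and $M$.

**Parts (b) and (c).** We have
$$\mathrm E\Big\|\frac1n\sum_i\varepsilon_i(\tilde X_i,\tilde Y_i)\Big\|^2\le\frac{M(p+D(\lambda))}n .$$
Markov's inequality and Cauchy–Schwarz give (b). By (a), $T_n+\lambda I\succeq\frac34(T+\lambda I)$, so $D_n(\lambda)\le\frac4{3n}\sum_i\|\tilde Y_i\|^2$. Both assertions of (c) now follow from Markov's inequality.

**Part (d).** Call a block *good* if its empirical second-moment matrix of $\tilde X$ is at least $I_p/2$. By (17) with $n'=n_1$, each block is good with probability at least $0.9$. Hoeffding's inequality shows that at least $80\%$ of the blocks are good, except with probability $n^{-2}$. Also $\max_i\|\tilde X_i\|^2\le Cp\log n$, except with probability $n^{-2}$.

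Condition on scalar covariates with these two properties. The variables $\varepsilon_i+\langle Y_i,\beta_0\rangle$ remain independent and centered, with variance at most $2M$. So a good block predicts $X_i^T\alpha_0$ without bias, with variance at most $Cp\log n/n_1\le0.1$. Its prediction is within $1$ of the target with probability at least $0.9$.

By Hoeffding's inequality, more than half of all blocks achieve this accuracy, except with probability $n^{-9}$. A union bound over $i$ proves (d). The constants can be chosen so that all the failure probabilities sum to at most $\delta$. $\square$

## 7 Conclusions and Future Studies

For bounded curves and independent noise of Hellinger index $\gamma$, the worst-case prediction error of the PFLM is given by (8). The effective dimension is the special case $\gamma=2$ of the truncated Schatten quantity $S_\gamma$. When $S_\gamma$ stays bounded, the entire slope function costs only order $1/n$.

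Three questions remain open. Our estimator checks infinitely many constraints, and we do not know a polynomial-time procedure with the same guarantee. Adaptation to the noise is proved under Assumption 4, and we do not know whether Assumption 3 alone permits it. Finally, the exchangeability argument does not cover noise whose law depends on the covariates.
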